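# Trust regions can lose the Newton step close to critical solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a smooth mapping is 2-regular at a singular solution in some null direction of its Jacobian. The Newton method with Armijo linesearch is then known to ultimately take unit steps and to converge with ratio 1/2, from a starlike, asymptotically dense set. We show that this does not extend to monotone trust-region globalizations with a positive acceptance threshold, however the radius is managed. Our lower bounds concern arbitrary steps that give sufficient decrease and do not increase the linearized residual. Under Cauchy decrease, and when a certain ratio $\mu$ of second-order terms is small, there is a set adjacent to the solution which the iterates cannot leave locally. For 2-regular solutions of corank one, the Newton step increases the residual everywhere in this set, and the trust-region method with exact subproblem solutions converges from it with R-factor $1-\Theta(\mu^{2/3})$. In corank two, linear convergence itself can be lost. We give a quadratic system in three variables to which the linesearch theorem applies, but on which the error of the same trust-region method is of exact order $k^{-3/2}$. This happens for all starting points close enough to the solution along any direction from an open set. Polynomial variants make the exponent arbitrarily close to zero, and the measure of this set of directions arbitrarily close to full.

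**Keywords** Nonlinear equation · Newton method · singular solution · 2-regularity · trust region · Levenberg–Marquardt method · sufficient decrease · lower bound · sublinear convergence

**Mathematics Subject Classification** 65H10 · 65K05

## 1 Introduction

We study the equation
$$\Phi(u)=0, \tag{1}$$
with a smooth $\Phi:\mathbb R^p\to\mathbb R^p$, near a solution $\bar u$ at which $\Phi'(\bar u)$ is singular. The Newton direction at a point $u$ is a solution $v$ of
$$\Phi(u)+\Phi'(u)v=0. \tag{2}$$

Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $\bar v$ if $\Phi'(\bar u)+\Pi\Phi''(\bar u)[\bar v]$ is nonsingular. If this holds for some nonzero $\bar v\in\ker\Phi'(\bar u)$, then $\bar u$ is a critical solution in the sense of [13]. A set is *starlike* with respect to $\bar u$ if it contains the segment $(\bar u,u]$ together with each of its points $u$. Such a set is *asymptotically dense* if it meets the rays from $\bar u$ in an open and dense set of directions.

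Under 2-regularity in a null direction, Griewank [9] proved that the pure Newton method converges to $\bar u$ with ratio 1/2 from a set of this kind. This convergence pattern is the basis for acceleration by extrapolation [10]. Fischer, Izmailov and Solodov [8] proved that the pattern survives linesearch. Their method is $u^{k+1}=u^k+\alpha_kv^k$, where $v^k$ is the Newton direction, $\theta\in(0,1)$, and $\alpha_k$ is the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ satisfying
$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|. \tag{3}$$
For $\sigma\in(0,3/4)$, the unit stepsize is rejected only finitely often. Later work has treated a safeguarded version of this method [7], weaker smoothness [6], and acceleration of perturbed Newton methods, including the Levenberg–Marquardt method with a prescribed parameter [5, 14].

It is natural to ask whether the result of [8] also holds for trust regions. Near a nonsingular solution, both globalizations reduce to the pure Newton method. Under a local error bound, adaptively regularized methods converge fast [3]. Under Hölderian and Łojasiewicz-type conditions, upper bounds on the error are available for Levenberg–Marquardt methods [1, 2]. We are not aware of results deciding whether trust regions preserve the Newtonian pattern under 2-regularity.

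We show that they need not, and that the obstacle is the sufficient decrease on which their global convergence theory rests. Our lower bounds do not depend on how the steps are computed. They require only that the linearized residual does not increase, and that the squared residual decreases by a fixed fraction of either the Cauchy decrease or the optimal decrease of its model.

In the first case, we construct a locally invariant set on which the error can shrink only slowly, provided a ratio $\mu$ of second-order terms of $\Phi$ is small. For 2-regular solutions of corank one, the Newton step is rejected throughout this set, and the trust-region method with exact subproblem solutions has R-factor $1-\Theta(\mu^{2/3})$ there (Theorem 1). For a quadratic system in the plane, a single Newton step leads into this set from all but an arbitrarily small fraction of directions (Corollary 1).

In the second case, one fixed problem defeats all values of the parameters. The mapping
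$$\Phi(x,y,z)=(x+y^2,\;yz,\;xy+z^2)$$
has a unique zero and satisfies all the assumptions of [8]. Nevertheless, from points close to this zero along an open set of directions, the error of the trust-region method is of exact order $k^{-3/2}$. No method in the class that begins with a Newton step is faster. For a family of polynomial mappings indexed by $m\ge3$, the exact order is $k^{-3/(2m-4)}$ (Theorem 2).

That monotone methods move slowly along curved valleys is an old observation. It motivates nonmonotone rules [11] and second-order corrections [15]. What is new here is that the slowdown is permanent, with exact rates, on problems where monotone linesearch provably recovers. Two ingredients of our examples come from [8]. Example 3 there shows that a mixed term $xy$ can send the first Newton iterate into the region where unit steps are rejected. The singular part of our three-dimensional system is modeled on Example 4 there.

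Section 2 states the known results we use. Section 3 describes the decrease conditions and the trust-region method. Sections 4 and 5 deal with Cauchy decrease and optimal decrease, respectively. Section 6 discusses the scope of the results.

## 2 Preliminaries

From now on $\bar u=0$. We assume throughout that $\Phi(0)=0$, that $\Phi$ is twice differentiable near $0$ with $\Phi''(u)-\Phi''(0)=O(\|u\|)$, and that $A=\Phi'(0)$ is singular. Norms are Euclidean, and $\mathscr S$ is the unit sphere. We set $Q(u)=\frac12\Phi''(0)[u,u]$ and, up to the end of Section 4, write $u=u_1+u_2$ with $u_1\in(\ker A)^\perp$ and $u_2\in\ker A$.

**Lemma 1** ([12, Lemma 1]; see also [9]) *Let $\Phi$ be 2-regular at $0$ in a direction $\bar v\in\ker A\cap\mathscr S$. If $u\ne0$ is small enough and $u/\|u\|$ is close enough to $\bar v$, then $\Phi'(u)$ is nonsingular, and the Newton direction satisfies*
$$u+v=\tfrac12u_2+O(\|u_1\|)+O(\|u\|^2). \tag{4}$$

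The following is the result whose limits we examine.

**Proposition 1** ([8, Theorem 1]) *Under the assumption of Lemma 1, let $\sigma\in(0,3/4)$ and $\theta\in(0,1)$. There is a starlike, asymptotically dense set $U$ such that, for every $u^0\in U$, the Newton method with linesearch (3) is well-defined, $\alpha_k=1$ for all large $k$, $u^k\to0$, and $\|u^{k+1}\|/\|u^k\|\to1/2$.*

## 3 Sufficient decrease and trust regions

Let $\psi(u)=\|\Phi(u)\|^2$ and $g(u)=\Phi'(u)^\top\Phi(u)$. The actual and predicted reductions for a step $s$ at $u$ are
$$\operatorname{ared}(u,s)=\psi(u)-\psi(u+s),\qquad \operatorname{pred}(u,s)=\psi(u)-\|\Phi(u)+\Phi'(u)s\|^2 .$$
Set $P(u,\Delta)=\max\{\operatorname{pred}(u,s):\|s\|\le\Delta\}$. Moving along $-g(u)$ gives the usual Cauchy estimate
$$P(u,\Delta)\ge\|g(u)\|\min\left\{\Delta,\frac{\|g(u)\|}{\|\Phi'(u)\|^2}\right\}, \tag{5}$$
whose right-hand side is understood as zero if $g(u)=0$.

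We call a step $s$ *admissible* at $u$ if $\operatorname{pred}(u,s)\ge0$ and $\operatorname{ared}(u,s)\ge0$. Fix $c\in(0,1]$. An admissible step has *Cauchy decrease* with constant $c$ if
$$\operatorname{ared}(u,s)\ge c\,\|g(u)\|\min\left\{\|s\|,\frac{\|g(u)\|}{\|\Phi'(u)\|^2}\right\}, \tag{6}$$
and it has *optimal decrease* with constant $c$ if
$$\operatorname{ared}(u,s)\ge c\,P(u,\|s\|). \tag{7}$$
By (5), optimal decrease implies Cauchy decrease. Neither condition refers to a trust-region radius, and both allow $s=0$.

Suppose that steps are accepted only when $\operatorname{ared}\ge\sigma\operatorname{pred}$, with a fixed $\sigma\in(0,1)$. Dogleg and truncated conjugate gradient steps predict at least as much reduction as the Cauchy point [4], so they satisfy (6) with $c=\sigma$. A Levenberg–Marquardt step $s$, with any regularization parameter, maximizes $\operatorname{pred}(u,\cdot)$ over the ball of radius $\|s\|$. It therefore satisfies (7) with $c=\sigma$.

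The matching upper bounds will be proved for the following standard method.

**Algorithm 1** Choose $u^0\in\mathbb R^p$, $\Delta>0$, $0<\sigma\le\sigma'<1$ and $\theta\in(0,1)$. For $k=0,1,\dots$:

1. Terminate if $g(u^k)=0$.
2. Find $s$ maximizing $\operatorname{pred}(u^k,s)$ subject to $\|s\|\le\Delta$.
3. If $\operatorname{ared}(u^k,s)<\sigma\operatorname{pred}(u^k,s)$, multiply $\Delta$ by $\theta$ and return to step 2.
4. Set $u^{k+1}=u^k+s$ and $\Delta_k=\Delta$.
5. Choose any new $\Delta\ge\Delta_k$ if $\operatorname{ared}(u^k,s)\ge\sigma'\operatorname{pred}(u^k,s)$, and any new $\Delta\ge\theta\Delta_k$ otherwise.

The index $k$ counts accepted steps, all of which have optimal decrease with $c=\sigma$. Step 5 allows one to try the Newton step first at every iteration.

When $u$ and $s$ are clear from the context, we write
$$J=\Phi'(u),\qquad R=\Phi(u+s)-\Phi(u)-Js .$$
Every admissible step satisfies $\|Js\|\le2\|\Phi(u)\|$ and $\|R\|\le2\|\Phi(u)\|$.

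**Lemma 2** *Let $s$ maximize $\operatorname{pred}(u,\cdot)$ over the ball of radius $\Delta$, and let $P=P(u,\Delta)$.*

*(a) It holds that $\|Js\|^2\le P$ and*
$$P-\operatorname{ared}(u,s)\le2|\langle\Phi(u),R\rangle|+2\sqrt P\,\|R\|+\|R\|^2 . \tag{8}$$

*(b) If $J$ is nonsingular and $v\neq0$ solves (2), then $\|s\|\le\|v\|$ and $P\ge\psi(u)\min\{1,\Delta/\|v\|\}$.*

*(c) Suppose that at each iterate $u^j$, $j\ge1$, of Algorithm 1, all radii $\Delta\le d_j$ give $\operatorname{ared}\ge\sigma'\operatorname{pred}$. Then $\Delta_k\ge\theta\min\{\Delta_0,d_1,\dots,d_k\}$ for all $k\ge1$.*

*Proof* The function $t\mapsto\operatorname{pred}(u,ts)$ attains its maximum over $[0,1]$ at $t=1$. Hence $-\langle\Phi(u),Js\rangle\ge\|Js\|^2$, which gives $P\ge\|Js\|^2$. Since $P-\operatorname{ared}(u,s)=2\langle\Phi(u)+Js,R\rangle+\|R\|^2$, we obtain (8).

In (b), either $\Delta\ge\|v\|$ and $s=v$, or $\|s\|\le\Delta<\|v\|$. Moreover, $\operatorname{pred}(u,tv)\ge t\psi(u)$ for $t\in[0,1]$.

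In (c), iteration 1 starts with a radius of at least $\theta\Delta_0$. At iteration $j$, the radius can be reduced only if it exceeds $d_j$, and the reduced value is then at least $\theta d_j$. □

## 4 Permanent rejection of the Newton step

Split $\Phi$ into its regular part $F=(I-\Pi)\Phi$ and its singular part $G=\Pi\Phi$, and define
$$a=\min_{d\in\ker A\cap\mathscr S}\|(I-\Pi)Q(d)\|,\qquad b=\max_{d\in\ker A\cap\mathscr S}\|\Pi Q(d)\| .$$
In this section we assume that $a>0$, which implies $A\ne0$. Let $\nu$ be the smallest nonzero singular value of $A$, and set
$$\mu=b/a,\qquad\kappa=\|A\|/\nu,\qquad\gamma=c/\kappa^2\le1 .$$
We further assume that $\mu$ is small enough for some $\eta>0$ to satisfy
$$160\mu^2\le\gamma\eta^3,\qquad\eta\le\gamma/20 . \tag{9}$$
With $K=\eta^4/8$, define
$$T_\rho=\{u:\ 0<\|u\|\le\rho,\ \ \|F(u)\|^2\le Ka^2\|u\|^4\}.$$
This set surrounds the manifold $F(u)=0$, and has interior points arbitrarily close to $0$.

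The idea is as follows. Within $T_\rho$, a step of length $h$ creates a regular residual of about $ah^2$. Long steps are therefore acceptable only when the regular residual is already large. A damped Newton step retains the fraction $1-\alpha$ of this residual, which can thus build up. Condition (6) forces it down again.

Dividing $\Phi$ by $a$ changes neither (6), (7) and Algorithm 1, nor $\mu$, $\gamma$ and $T_\rho$. We therefore take $a=1$ in the proofs. Constants in $O(\cdot)$ terms may depend on $\Phi$, $c$ and $\eta$, but not on $u$, $s$ or small $\rho$.

**Lemma 3** *For all small enough $\rho>0$, if $u\in T_\rho$, the step $s$ is admissible at $u$, and $\|u+s\|\le\rho$, then $\|s\|\le\eta\|u\|$.*

*Proof* Let $r=\|u\|$, $h=\|s\|\le2\rho$ and $E=\|F(u)\|^2\le Kr^4$. Since $F(u)=Au_1+O(r^2)$, we obtain successively
$$u_1=O(r^2),\qquad G(u)=\Pi Q(u_2)+O(r^3),\qquad\|\Phi(u)\|\le r^2/100 . \tag{10}$$
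The last estimate uses $K+\mu^2<10^{-5}$, which follows from (9).

Admissibility gives $\|Js\|\le r^2/50$ and $\|R\|\le r^2/50$. As $J=A+O(r)$, the first inequality implies $s_1=O(r^2+rh)$. Furthermore, $R=Q(s)+O((r+h)h^2)$, $Q(s)=Q(s_2)+O(h\|s_1\|)$, and $\|s_2\|^2\ge h^2-h\|s_1\|$. Hence
$$r^2/50\ge\|(I-\Pi)R\|\ge h^2-O(r^2h+rh^2+h^3). \tag{11}$$
For small $\rho$, the right-hand side is at least $h^2/2-r^2/100$. Thus $h\le r/2$, $s_1=O(r^2)$, and the error term in (11) is $O(r^3)$.

For unit vectors $d,d'\in\ker A$, the identity $\Phi''(0)[d,d']=\frac12(Q(d+d')-Q(d-d'))$ and the parallelogram law give $\|\Pi\Phi''(0)[d,d']\|\le2\mu$. Consequently,
$$\|G(u)\|\le\mu r^2+O(r^3),\quad\|G'(u)s\|\le2\mu rh+O(r^3),\quad\|\Pi R\|\le\mu h^2+O(r^3).$$
Put $\omega=2\|G(u)\|(\|G'(u)s\|+\|\Pi R\|)$. Using also $G'(u)=O(r)$ and $R=O(h^2)$, we get
$$\omega\le5\mu^2r^3h+O(r^5),\qquad\omega=O(r^3h). \tag{12}$$
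Both $\|G(u)+G'(u)s\|^2$ and $\|G(u+s)\|^2$ are at least $\|G(u)\|^2-\omega$. Since $F$ and $G$ take values in orthogonal subspaces and $\operatorname{pred}(u,s)\ge0$, it follows that
$$\|F(u)+F'(u)s\|^2\le E+\omega,\qquad\|F(u+s)\|^2\le E+\omega-\operatorname{ared}(u,s). \tag{13}$$
The two vectors in (13) differ by $(I-\Pi)R$. By (11), we have $h^2\le2\sqrt{E+\omega}+O(r^3)$, and then (9) and (12) yield
$$h^4\le4E+4\omega+O(r^5)\le\tfrac12\eta^4r^4+\tfrac18\eta^3r^3h+O(r^5).$$
If $h>\eta r$, this gives $\frac38\eta^4r^4\le O(r^5)$, which is impossible for small $\rho$. □

We next show that Cauchy decrease keeps the iterates in $T_\rho$. Neither 2-regularity nor a restriction on the corank is needed for this.

**Proposition 2** *Let $a>0$, and let (9) hold. For all small enough $\rho>0$, if $u\in T_\rho$, the step $s$ has Cauchy decrease with constant $c$, and $\|u+s\|\le\rho$, then*
$$u+s\in T_\rho,\qquad\|u+s\|\ge(1-\eta)\|u\| .$$

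*Proof* The second assertion follows from Lemma 3, whose notation we keep. We have $\|u+s\|^4\ge r^4-4r^3h$. By (13), it suffices to prove that
$$E+\Lambda-\operatorname{ared}(u,s)\le Kr^4,\qquad\text{where }\Lambda=\omega+4Kr^3h .$$
By (9), $5\mu^2\eta\le\gamma K/4$ and $4K\eta\le\gamma K/5$. Therefore, (12) and $h\le\eta r$ imply
$$\Lambda\le\tfrac9{20}\gamma Kr^4+O(r^5),\qquad\Lambda=O(r^3h).$$
The first estimate settles the case $E\le Kr^4/2$.

Let $E>Kr^4/2$. From $g(u)=A^\top F(u)+O(r^3)$ and $F(u)\in\operatorname{im}A$ we get $\|g(u)\|\ge\nu\sqrt{K/2}\,r^2-O(r^3)$. For small $\rho$, it follows that $c\|g(u)\|h\ge\Lambda$, and also that
$$c\|g(u)\|^2/\|J\|^2\ge\tfrac12\gamma Kr^4-O(r^5)\ge\Lambda .$$
Hence (6) gives $\operatorname{ared}(u,s)\ge\Lambda$, and it remains to recall that $E\le Kr^4$. □

If $\dim\ker A=1$, then 2-regularity in the nonzero null directions means exactly that $b>0$. In this case the lower bound has the correct order in $\mu$.

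**Theorem 1** *Let $\dim\ker A=1$, $a>0$ and $0<\mu\le\gamma^2/1200$. Set $\eta=(160\mu^2/\gamma)^{1/3}$. The following assertions hold for all small enough $\rho>0$.*

*(a) Suppose that $u^1\in T_{\rho/4}$, and that the steps $u^{k+1}-u^k$, $k\ge1$, have Cauchy decrease with constant $c$ and length at most $\rho/2$. Then, for all $k\ge1$, we have $u^k\in T_{\rho/2}$, the Newton direction $v^k$ at $u^k$ is uniquely defined, and*
$$\|\Phi(u^k+v^k)\|>\|\Phi(u^k)\|,\qquad\|u^{k+1}\|\ge(1-\eta)\|u^k\| .$$
*The length restriction holds automatically if no step is longer than the Newton step.*

*(b) If Algorithm 1 with $\sigma=c$ generates $u^1\in T_{\rho/4}$, then (a) applies, and*
$$1-(160/\gamma)^{1/3}\mu^{2/3}\le\liminf_{k\to\infty}\|u^k\|^{1/k}\le\limsup_{k\to\infty}\|u^k\|^{1/k}\le1-c'\mu^{2/3},$$
*where $c'>0$ depends only on $\sigma$, $\sigma'$, $\theta$ and $\kappa$.*

*Proof* The bound on $\mu$ implies (9), and $K=20\mu^2\eta/\gamma\le\mu^2$. Let $u\in T_\rho$ and $r=\|u\|$. By (10), $\|G(u)\|=\mu r^2+O(r^3)$, so that
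$$\tfrac12\mu^2r^4\le\psi(u)\le3\mu^2r^4 . \tag{14}$$
By (10) and Lemma 1, the Newton direction is $v=-u/2+O(r^2)$. Thus $\eta r<\|v\|\le r$ and $\|u+v\|\le\rho$. According to Lemma 3, $v$ is not admissible. Since $\operatorname{pred}(u,v)\ge0$, this means that $\psi(u+v)>\psi(u)$.

As long as the iterates stay in $T_\rho$, monotonicity of $\psi(u^k)$ and (14) give $\|u^k\|\le2\|u^j\|$ for $1\le j\le k$. In particular, $\|u^k\|\le\rho/2$, so that $\|v^k\|\le\rho/2$ and $\|u^{k+1}\|\le\rho$. Assertion (a) now follows from Proposition 2 by induction. By Lemma 2(b), it applies to Algorithm 1, and this gives the lower bound in (b).

For the upper bound, let $u\in T_{\rho/2}$, and let $s$ solve the subproblem with a radius $\Delta\le\beta\mu^{2/3}r$, where $\beta\in(0,1]$ will be chosen below. Write $P=P(u,\Delta)$. Lemma 2(b) and (14) give $P\ge\mu^2r^3\Delta/2$, and hence
$$\Delta^4\le2\beta^3P,\qquad\mu^2r^2\Delta^2\le2\beta P,\qquad r^4\Delta=O(rP).$$
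Since $\|Js\|^2\le P\le\psi(u)$, we have $s_1=O(r^2)$ and $R=Q(s_2)+O(r^2\Delta)$. As the null space is one-dimensional, $\|(I-\Pi)Q(s_2)\|\le\Delta^2$ and $\|\Pi Q(s_2)\|\le\mu\Delta^2$. Therefore,
$$\|R\|^2\le(16\beta^3+O(r))P,\qquad|\langle\Phi(u),R\rangle|\le\|F(u)\|\Delta^2+(2\beta+O(r))P .$$

To estimate $\|F(u)\|\Delta^2$, recall that $\|g(u)\|\ge\nu\|F(u)\|-O(r^3)$. If $\|g(u)\|<\nu\|F(u)\|/2$, then $F(u)=O(r^3)$ and $\|F(u)\|\Delta^2=O(rP)$. Otherwise, (5) gives
$$P\ge\min\{\nu\|F(u)\|\Delta/2,\ \|F(u)\|^2/(5\kappa^2)\}.$$
In all cases, $\|F(u)\|\Delta^2\le(\kappa\sqrt{10\beta^3}+O(r))P$. By (8), we can choose $\beta$, depending only on $\sigma'$ and $\kappa$, and then $\rho$, so that $\operatorname{ared}(u,s)\ge\sigma'P$.

Lemma 2(c) now yields $\Delta_k\ge\theta\min\{\Delta_0,\beta\mu^{2/3}\|u^k\|/2\}$, while Lemma 2(b) yields
$$\psi(u^{k+1})\le(1-\sigma\min\{1,\Delta_k/\|u^k\|\})\,\psi(u^k).$$
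Hence $\psi(u^k)\to0$, and $u^k\to0$ by (14). For large $k$, the factor on the right is then at most $1-\sigma\theta\beta\mu^{2/3}/2$. Using (14) again, we obtain (b) with $c'=\sigma\theta\beta/8$. □

*Remark 1* For $p\ge2$, every 2-regular singular solution of corank one satisfies the assumptions of Theorem 1 after a linear recombination of the equations. Indeed, take unit vectors $f\in\operatorname{im}A$ and $f'\in(\operatorname{im}A)^\perp$, and multiply $\Phi$ by $I+\lambda f(f')^\top$. This preserves $A$, $b$ and all Newton directions, while $a\to\infty$ as $\lambda\to\infty$.

*Remark 2* The extrapolated points $u^k+2v^k$ used in [8] do not restore a fast rate. Let $u\in T_\rho$ and $f=(I-\Pi)Q(u)$. Then $Au=F(u)-f+O(r^3)$. From (2) and $v=-u/2+O(r^2)$ we get $Av=f-F(u)+O(r^3)$. Hence $\|A(u+2v)\|\ge ar^2/2$ for small $\rho$. In Theorem 1, the R-factor of the extrapolated sequence is thus at least $(1-\eta)^2$.

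The set $T_\rho$ is thin, and one might hope that it is rarely entered. However, the Newton step itself can lead into it. Consider the following variant of [8, Example 3]:
$$\Phi(x,y)=(x+y^2,\;xy+\varepsilon y^2),\qquad\varepsilon>0 . \tag{15}$$
Here $a=\kappa=1$, $\mu=\varepsilon$, $\gamma=c$, and Proposition 1 applies.

**Corollary 1** *Let $\Phi$ be given by (15) with $\varepsilon\le c^2/1200$, and let $|x|\ge\varepsilon^{1/3}|y|>0$. For all small enough $t>0$, consider any sequence that starts at $u^0=t(x,y)$ with the Newton step and continues with steps having Cauchy decrease with constant $c$. This sequence never takes the Newton step again, and*
$$\|u^{k+1}\|\ge(1-6c^{-1/3}\varepsilon^{2/3})\|u^k\|\quad\text{for all }k\ge1 .$$
*For small enough $t$, Algorithm 1 with $\sigma=c$ and a fixed initial radius generates such a sequence.*

*Proof* Write the Newton direction at $u^0$ as $t(\xi_x,\xi_y)$. System (2) becomes
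$$\xi_x+2ty\xi_y=-x-ty^2,\qquad y\xi_x+(x+2\varepsilon y)\xi_y=-xy-\varepsilon y^2 .$$
It is nonsingular at $t=0$, so $\xi_x=-x+O(t)$ and $\xi_y=-\varepsilon y^2/(x+2\varepsilon y)+O(t)$. The first component of $\Phi(u^1)$ equals $t^2\xi_y^2$. Since $\eta\ge5\varepsilon^{2/3}$,
$$\lim_{t\to0}\frac{\|F(u^1)\|^2}{\|u^1\|^4}=\left(\frac{\varepsilon y}{x+\varepsilon y}\right)^4\le(2\varepsilon^{2/3})^4<K .$$
Thus $u^1\in T_{\rho/4}$ for small $t$.

The length restriction in Theorem 1(a) is automatic here. For an admissible step $s=(s_x,s_y)$ at a point of $T_{\rho/2}$ with norm $r$, the first components of $R$ and $Js$ give $s_y^2\le r^2/50$ and $|s_x|\le r^2/50+2r|s_y|$. Hence $\|s\|\le r$.

Finally, the first Newton step has length $O(t)$, and $\|\Phi(u^1)\|=O(t^2)$, whereas $\|\Phi(u^0)\|\ge t|x|/2$. So Algorithm 1 computes and accepts this step for small $t$. □

The directions not covered by Corollary 1 make up a fraction of at most $2\varepsilon^{1/3}/\pi$ of the circle.

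## 5 Sublinear convergence under 2-regularity

In Corollary 1 the problem depends on $c$, and convergence can still be linear. Under optimal decrease, both limitations can be removed. For an integer $m\ge3$ and $\varepsilon\in(0,1]$, let
$$\Phi(x,y,z)=(x+y^2,\;\;yz,\;\;xy+y^3-y^m+\varepsilon z^2). \tag{16}$$
This mapping is quadratic for $m=3$. A zero of $\Phi$ satisfies $x=-y^2$, $yz=0$ and $y^m=\varepsilon z^2$, so the origin is the only one. We have $\ker A=\{x=0\}$ and $\Pi Q(0,y,z)=(0,yz,\varepsilon z^2)$. Thus $\Phi$ is 2-regular in every null direction with $z\ne0$, and Proposition 1 applies.

In this section, numerical subscripts of $\Phi$, $R$ and $Js$ denote components. We write $u=(x,y,z)$, $u^k=(x_k,y_k,z_k)$ and $s=(s_x,s_y,s_z)$. The symbols $C,C_0,C_1,\dots$ stand for constants not smaller than 1 that depend only on $m$. The value of $C$ may change from one occurrence to the next. Set
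$$n=\frac{2m-1}3,\qquad q=q(y)=\frac{y^m}{1+y^2},\qquad w=x+y^2-yq .$$
Direct computation gives
$$\Phi(u)=q\ell+\Xi,\qquad\ell=(y,0,-1),\qquad\Xi=(w,\;yz,\;yw+\varepsilon z^2), \tag{17}$$
and
$$y\Phi_1(u)-\Phi_3(u)=y^m-\varepsilon z^2 . \tag{18}$$
Moreover, $\psi(u)=L(y)+e(u)$, where
$$L(y)=\frac{y^{2m}}{1+y^2},\qquad e=N+\varepsilon z^2(2yw-2q+\varepsilon z^2),\qquad N=(1+y^2)w^2+y^2z^2 .$$
The function $L$ increases with $|y|$. It is the value of $\psi$ on the curve $w=z=0$, and $e$ is the excess over this value. We work in the set
$$V=\{u:\ 0<|y|\le1/20,\ \ \|\Phi(u)\|\le y^2/20\}.$$

**Lemma 4** *For all $u\in V$ and $\Delta>0$,*
$$\tfrac78N\le e\le\tfrac98N,\qquad z^2\le|yz|\le\|\Xi\|\le C\sqrt e,\qquad\|u\|\le2|y|, \tag{19}$$
$$P(u,\Delta)\ge\tfrac14\min\{e,\ |y|\Delta\sqrt e\}, \tag{20}$$
$$P(u,\Delta)\ge C^{-1}|y|^{2m-1}\min\{\Delta,|y|\}. \tag{21}$$

*Proof* On $V$ we have $|x|\le2y^2$, $|z|\le|y|/20$, $|q|\le y^2/20$ and $|yw|\le y^2/300$. For $d=(w,0,z)$, we have $Jd=(w,yz,yw+2\varepsilon z^2)$, and so
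$$\langle\Phi(u),Jd\rangle=N+\varepsilon z^2(3yw-2q+2\varepsilon z^2),\qquad\|Jd\|^2=N+\varepsilon z^2(4yw+4\varepsilon z^2).$$
The expressions in parentheses, here and in the definition of $e$, are at most $y^2/8$ in absolute value. Hence $e$, $\langle\Phi(u),Jd\rangle$ and $\|Jd\|^2$ all lie in $[7N/8,9N/8]$, and (19) follows.

For $\tau\in[0,1]$ we obtain $\operatorname{pred}(u,-\tau d)\ge5\tau N/8\ge\tau e/2$. Since $\|d\|\le2\sqrt e/|y|$, the largest $\tau\in[0,1]$ with $\tau\|d\|\le\Delta$ gives (20).

To prove (21), vary $y$ with $w$ and $z$ fixed. The corresponding direction is $d'=((yq)'-2y,1,0)$. It satisfies $\|d'\|\le C$ and $Jd'=((yq)',z,w-q')$, so that $\|Jd'\|^2\le C(L+e)/y^2$. Differentiating $\psi=L+e$ in this direction gives
$$|2\langle\Phi(u),Jd'\rangle-L'(y)|=|2yw^2+2yz^2+2\varepsilon z^2(w-q')|\le C_0e/|y| .$$
Also, $|L'(y)|\ge4L/|y|$.

If $C_0e\le L$, then $|\langle\Phi(u),Jd'\rangle|\ge L/|y|$ and $\|Jd'\|^2\le CL/y^2$. For $\tau=\min\{\Delta,|y|\}/C$, one of the steps $\pm\tau d'$ is feasible and predicts a reduction of at least $\tau L/|y|$. This gives (21). If $C_0e>L$, then (21) follows from (20), because $\sqrt L\le y^2$ implies $|y|\sqrt L\ge L/|y|$. □

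The next lemma bounds the progress of any admissible step in terms of the excess $e$.

**Lemma 5** *Let $0<|y|\le1/40$ and $\|\Phi(u)\|\le y^2/100$. Let $s$ be admissible at $u$, and put $h=|s_y|$. Then $h\le|y|/7$, $u+s\in V$, and*
$$e(u+s)\le e(u)+C|y|^{2m-1}h-\operatorname{ared}(u,s), \tag{22}$$
$$h^4\le C\,(e(u)+|y|^{2m-1}h). \tag{23}$$

*Proof* Since $R_1=h^2$, admissibility gives $h^2\le y^2/50$. Hence $h\le|y|/7$, and $\|\Phi(u+s)\|\le\|\Phi(u)\|$ implies $u+s\in V$. Inequality (22) follows from $\psi=L+e$ and the mean-value theorem for $L$.

Put $e=e(u)$ and $E=e+|y|^{2m-1}h$. Differentiating (18) gives
$$\langle\ell,Js\rangle=my^{m-1}s_y-2\varepsilon zs_z-(w+yq)s_y .$$
From $(Js)_2=zs_y+ys_z$ and (19) we get $|ys_z|\le\|Js\|+C\sqrt e$. Using $|qzs_z|\le|yz|\,|ys_z|$ and $|qw|h\le w^2+y^{2m}h^2$, we obtain
$$|q\langle\ell,Js\rangle|\le CE+C\sqrt e\,\|Js\| .$$
The inequality $\operatorname{pred}(u,s)\ge0$, together with (17) and (19), now yields
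$$\|Js\|^2\le2|\langle\Phi(u),Js\rangle|\le CE+C\sqrt e\,\|Js\| .$$
Thus $\|Js\|\le C\sqrt E$.

Let $y_+$, $q_+$, $w_+$ be the values of $y$, $q$, $w$ at $u+s$. Then
$$h^2=R_1=w_+-w+(y_+q_+-yq)-(Js)_1 .$$
By (19) and (22), both $|w|$ and $|w_+|$ are at most $C\sqrt E$. Also, $|y_+q_+-yq|\le C|y|^mh\le C\sqrt E$. Hence $h^2\le C\sqrt E$, which is (23). □

We now construct an invariant set whose width, relative to the distance from the solution, tends to zero.

**Proposition 3** *For every $c\in(0,1]$ there exist $\delta\in(0,1)$ and $\rho>0$, depending only on $c$ and $m$, with the following property. Suppose that*
$$0<|y_1|\le\rho,\qquad\|\Phi(u^1)\|\le\delta^2y_1^2, \tag{24}$$
*and that the steps $u^{k+1}-u^k$, $k\ge1$, have optimal decrease with constant $c$. Then, for all $k\ge1$,*
$$u^k\in V,\qquad e(u^k)\le\frac{|y_k|^{4n}}{|y_1|^{4n-4}},\qquad|y_k|\ge|y_1|\,k^{-3/(2m-4)} .$$
*Moreover, $\psi(u^{k+1})/\psi(u^k)\to1$.*

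*Proof* Let $\delta\le1/20$; further restrictions on $\delta$ will appear below. Choose $\rho\le\delta^3$ with $\rho^4\le L(\delta^3)$, so that $\psi(u^1)\le L(\delta^3)$. Define
$$H(y)=\delta|y|\min\{1,\ |y/y_1|^{n-1}\}.$$
We show by induction that all the iterates $u^k$, $k\ge1$, satisfy
$$0<|y|\le\delta^3,\qquad e(u)\le H(y)^4 . \tag{25}$$
For $u^1$, this follows from (24) and $e\le\psi$.

Let $u=u^k$ satisfy (25), and write $s=u^{k+1}-u^k$, $h=|s_y|$, $H=H(y)$. Then $\psi(u)\le y^6+\delta^4y^4\le2\delta^4y^4$, so Lemmas 4 and 5 apply. Since $n-1\ge2/3$, both $|y|^{n-1}$ and $|y_1|^{n-1}$ are at most $\delta^2$. Thus $|y|^n\le\delta H$, and $|y|^{2m-1}=|y|^{3n}\le\delta^3H^3$. By (23), $h^4\le C(H^4+H^3h)$, and hence
$$h\le C_1H . \tag{26}$$

By Lemma 5, $u^{k+1}\in V$. In particular, $y_{k+1}\ne0$ and $L(y_{k+1})\le\psi(u^{k+1})\le\psi(u^1)\le L(\delta^3)$. This gives the first condition in (25) for $u^{k+1}$.

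The function $H(\cdot)$ is nondecreasing in $|y|$, and $H(\tau y)\ge\tau^nH(y)$ for $\tau\in(0,1]$. Therefore,
$$H(y_{k+1})^4\ge H^4(1-h/|y|)^{4n}\ge H^4-4n\delta H^3h .$$
Combining this with (22), we obtain
$$e(u^{k+1})-H(y_{k+1})^4\le e(u)-H^4+C_2\delta H^3h-\operatorname{ared}(u,s). \tag{27}$$
Require that $\delta\le c/(8C_1C_2)$. If $e(u)\le H^4/2$, the right-hand side of (27) is nonpositive by (26). Otherwise, (7), (20) and (26), together with $\|s\|\ge h$ and $|y|\ge H$, give
$$\operatorname{ared}(u,s)\ge\frac c8\min\{H^4,\ |y|hH^2\}\ge\frac c{8C_1}H^3h\ge C_2\delta H^3h .$$
The right-hand side of (27) is again nonpositive, and the induction is complete. This proves the first two assertions.

Set $Y_k=|y_1/y_k|^{n-1}$ and $\tau_k=|y_{k+1}-y_k|/|y_k|\le1/7$. By (26), $\tau_kY_k\le C_1\delta$. Hence
$$Y_{k+1}\le Y_k(1-\tau_k)^{1-n}\le Y_k(1+C_3\tau_k)\le Y_k+C_1C_3\delta .$$
Requiring also $\delta\le1/(C_1C_3)$, we get $Y_k\le k$. This is the claimed bound on $|y_k|$, since $1/(n-1)=3/(2m-4)$.

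The last assertion is obvious if the nonincreasing sequence $\psi(u^k)$ has a positive limit. Otherwise $y_k\to0$, and so $\tau_k\to0$. As $4n>2m$, we also have $e(u^k)/L(y_k)\to0$. It follows that $\psi(u^{k+1})/\psi(u^k)=(1+o(1))L(y_{k+1})/L(y_k)\to1$. □

For the matching upper bound, we need to know that the radius does not become too small.

**Lemma 6** *For every $\sigma'\in(0,1)$ there is $\beta\in(0,1]$ such that, if $u\in V$ and $\Delta\le\beta|y|^n$, then every maximizer $s$ of $\operatorname{pred}(u,\cdot)$ over the ball of radius $\Delta$ satisfies $\operatorname{ared}(u,s)\ge\sigma'\operatorname{pred}(u,s)$.*

*Proof* Write $P=P(u,\Delta)$ and $X=|y|^{m-1}\Delta$. We have $\Delta\le\beta|y|$, and (21) gives
$$\Delta^4\le\beta^3|y|^{2m-1}\Delta\le C\beta^3P,\qquad X^2\le C\beta P .$$
In particular, $\|R\|\le C\Delta^2\le C\beta\sqrt P$. By (20), either $e\le4P$ or $|y|\Delta\sqrt e\le4P$. In both cases $\sqrt e\,\Delta^2\le C\beta P$. Hence, by (19),
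$$|\langle\Xi,R\rangle|\le C\beta P,\qquad z^2\Delta^2\le CP .$$
Since $\|Js\|\le\sqrt P$, we also get $|ys_z|\le\sqrt P+|z|\Delta\le C\sqrt P$.

Equating the remainders of the linearizations of the two sides of (18), we find that
$$\langle\ell,R\rangle=\big((y+s_y)^m-y^m-my^{m-1}s_y\big)-\varepsilon s_z^2-s_y\big((Js)_1+s_y^2\big).$$
Consequently,
$$|q\langle\ell,R\rangle|\le CX^2+X|ys_z|+X(\sqrt P+\Delta^2)\le C\sqrt\beta\,P .$$
Now (8) and (17) give $P-\operatorname{ared}(u,s)\le C\sqrt\beta\,P$. It suffices to choose $\beta$ with $C\sqrt\beta\le1-\sigma'$. □

It remains to show that the first Newton step leads to (24) from an open set of directions. This gives our main result.

**Theorem 2** *For every integer $m\ge3$ and every $c\in(0,1]$ there is $\delta_0>0$ with the following property. Let $\Phi$ be given by (16) with any $\varepsilon\in(0,1]$, let $d$ belong to*
$$\mathscr D=\{(x,y,z)\in\mathscr S:\ \varepsilon z^2<\delta_0|x|y^2\},$$
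*and let $u^0=td$ with $t>0$ small enough.*

*(a) The Newton step at $u^0$ is uniquely defined, and leads to a point $u^1$ with $y_1\ne0$. Every continuation by steps having optimal decrease with constant $c$ satisfies*
$$\|u^k\|\ge|y_1|\,k^{-3/(2m-4)}\quad\text{for all }k\ge1,\qquad\lim_{k\to\infty}\frac{\|\Phi(u^{k+1})\|}{\|\Phi(u^k)\|}=1 .$$

*(b) Algorithm 1 with $\sigma=c<1$ and an initial radius independent of $t$ generates such a sequence. It accepts only finitely many Newton steps, and $\|u^k\|=O(k^{-3/(2m-4)})$.*

*Proof* Take $\delta$ from Proposition 3, and set $\delta_0=\delta^2/8$. Let $d=(x,y,z)\in\mathscr D$. Then $\varepsilon z^2<|xy|/8$, so that $D=2\varepsilon z^2-xy\ne0$. The numbers
$$\tau=\frac{\varepsilon z^2}{\varepsilon z^2-xy},\qquad\zeta=\frac{\tau z}y$$
satisfy $|\tau|\le\delta^2|y|/7$ and $|\zeta|\le\delta^2/7$.

Write the Newton direction at $td$ as $t\xi$. Divide the first equation in (2) by $t$, and the other two by $t^2$. Up to perturbations of order $O(t)$ in the data, the resulting system is
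$$\xi_x=-x,\qquad z\xi_y+y\xi_z=-yz,\qquad y\xi_x+x\xi_y+2\varepsilon z\xi_z=-xy-\varepsilon z^2 .$$
Its determinant is $D$. With $\hat y=y(\varepsilon z^2-xy)/D\ne0$, solving it gives
$$\xi_y=-\tau\hat y+O(t),\qquad u^1=t\hat y\,(0,1,\zeta)+O(t^2).$$
Since $\Phi_1(u^1)=t^2\xi_y^2$, we conclude that $\Phi(u^1)/y_1^2\to(\tau^2,\zeta,\varepsilon\zeta^2)$ as $t\to0$. The norm of this limit is less than $\delta^2$. Thus (24) holds for small $t$, and (a) follows from Proposition 3.

As in Corollary 1, the inequality $x\ne0$ implies that Algorithm 1 begins with the Newton step when $t$ is small. Proposition 3 keeps the subsequent iterates in $V$. By (21), $g(u^k)\ne0$, and by Lemma 6 every iteration is completed. The sequence is therefore infinite, and (a) applies. An accepted Newton step gives $\psi(u^{k+1})\le(1-\sigma)\psi(u^k)$, so there are only finitely many such steps.

In the rest of the proof, the positive constants $M$ and $c_i$ may depend on the run, but not on $k$. By Proposition 3 and $4n>2m$,
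$$\tfrac12y_k^{2m}\le\psi(u^k)\le My_k^{2m}.$$
Monotonicity of $\psi(u^k)$ then gives $|y_j|\ge c_1|y_k|$ for $1\le j\le k$. By Lemmas 6 and 2(c), $\Delta_k\ge c_2|y_k|^n$. Using (21), we obtain
$$\psi(u^k)-\psi(u^{k+1})\ge\sigma P(u^k,\Delta_k)\ge c_3|y_k|^{4n}\ge c_4\psi(u^k)^{1+\lambda},\qquad\lambda=\frac{m-2}{3m}.$$
Hence $\psi(u^{k+1})^{-\lambda}\ge\psi(u^k)^{-\lambda}+c_4\lambda$, and $\psi(u^k)=O(k^{-1/\lambda})$. By (19),
$$\|u^k\|\le2|y_k|=O(k^{-1/(2m\lambda)})=O(k^{-3/(2m-4)}). \qquad\square$$

The set $\mathscr D$ is open and nonempty for all $c$ and $\varepsilon$, and its measure tends to that of $\mathscr S$ as $\varepsilon\to0$. By Proposition 1, on a dense open subset of $\mathscr D$ the linesearch method converges with ratio 1/2 for all small $t$. On these rays the two globalizations take the same first step, after which one converges linearly and the other sublinearly. The quadratic system of Section 1 is the case $m=3$, $\varepsilon=1$.

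## 6 Concluding remarks

Our results locate how much decrease can be demanded without losing Proposition 1. Consider admissible steps subject to a test
$$\operatorname{ared}(u,s)\ge\varphi(\|g(u)\|),$$
with a function $\varphi$ that does not depend on the problem. Let first $\varphi(\tau)=c\tau^2$ with $c\in(0,1]$. For the mapping (15) we have $\|\Phi'(u)\|\ge1$, so this test implies (6). By Corollary 1, no method that enforces the test and begins with the Newton step has the property in Proposition 1 for all problems, however small $c$ is.

Let now $\varphi(\tau)=o(\tau^2)$ as $\tau\to0$. By [8, Lemma 4 and the proof of Theorem 1], the set $U$ in Proposition 1 can be chosen so that, for starting points on each of its rays, the iterates stay near $0$ and the stepsizes are uniformly bounded away from zero. The linesearch steps then satisfy
$$\operatorname{ared}(u^k,\alpha_kv^k)\ge\sigma\alpha_k\psi(u^k)\ge c''\|g(u^k)\|^2,$$
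with $c''>0$ depending on the ray. Since $g(u^k)=O(\|\Phi(u^0)\|)$ uniformly in $k$, all these steps pass the test once the rays of $U$ are shortened. Thus the conflict begins exactly at the quadratic order of decrease.

The lower bounds do not cover acceptance on simple decrease ($\sigma=0$), nonmonotone rules, or corrected steps that increase the linearized residual. The constants in (9) have not been optimized, and the neighborhoods in our statements depend on the problem and on $c$.
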